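# Steering Every Individual of a Compact, Aligned Model Fish School by One Common Stimulus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fish schooling model of Gautrais et al. under the external stimulus introduced by Ogura and Wakamiya, who used it to guide the mass center. We show that one stimulus, common to $N\ge 3$ identical fish, can bring every fish arbitrarily close to its own target position. The school must start nearly aligned and have viewing angle $\psi\in(\pi/2,\pi)$. Its initial and target formations must be generic and joined through formations whose mutual distances all lie in the range of orientation. We further need either a sufficiently short step length, in which case the stimulus may be arbitrarily weak, or an explicit inequality on the strength of the stimulus. For the model parameters of Ogura and Wakamiya and their shortest update period, the inequality holds for up to 115 fish. The mechanism is the blind zone. Without it, no common stimulus changes the formation of such a school when it is exactly aligned and undisturbed. With it, the response lag of each fish depends on the heading, and loops of headings deform the school in all $3N-3$ directions. We also obtain a feedback law that tracks individual waypoints for all time under sufficiently small persistent disturbances.

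## 1. Introduction

Swarms are hard to control because they have many degrees of freedom and few inputs. Fish schools are an extreme case. A light guidance device cannot address individuals, so every fish receives the same signal, and all fish obey the same rules of repulsion, orientation, and attraction [2, 3].

Ogura and Wakamiya [1] added such a stimulus to the model of Gautrais et al. [2]. They reduced the school to its mass center and one averaged direction, and used the reduction for model predictive control (MPC). They left open the control of variables other than the mass center, as well as control with guaranteed tracking performance.

The first problem appears to be obstructed by symmetry. Identical fish that point the same way, see each other, and receive the same stimulus make the same turn. In this paper, we show that the blind zone, a standard part of the model, removes the obstruction. Which neighbors a fish sees depends on its heading. By steering the common heading, a controller therefore also selects the interaction network.

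The paper makes three contributions. All concern $N\geq3$ identical, nearly aligned fish with $\pi/2<\psi<\pi$ and with all mutual distances in the range of orientation.

First, we derive a reduced-order model for the deformation of the school under a slowly turning stimulus. For every generic formation, we prove that the deformations generated by loops of headings span all $3N-3$ directions (Theorems 4.1 and 4.3).

Second, we prove that all $3N$ position coordinates and the common heading are approximately controllable in the original hybrid model, within connected sets of generic formations (Theorem 4.4). This holds if the step length is short enough or if the stimulus satisfies an explicit inequality. The turning limit and the periodic update constraint of [1] are respected.

Third, under the same conditions, we construct a feedback law that guides each fish through its own infinite sequence of waypoints, provided that the disturbances are small enough (Theorem 4.6).

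Section 2 reviews related work, and Section 3 describes the model and the problem. The results are stated in Section 4 and discussed in Section 5. The proofs are in the appendices.

## 2. Related Work

Results on positioning many agents by one input need some source of asymmetry. Known sources are different turning rates [4], an obstacle [5], wall friction [6], and independent random moves of the agents [7]. Here the agents are identical, space is empty, and noise is treated as an adversary.

Interactions have also been used for this purpose. Salehizadeh and Diller regulate the forces between magnetic microrobots by a global field, and prove small-time local controllability for two robots [8]. Barel et al. [9] steer the centroid of an anonymous swarm by a broadcast signal. Jang et al. [10] regulate the centroid and size of a collective by a spatially affine field. For fish schools, guidance has been studied through MPC [1] and reinforcement learning [11]. We are not aware of an earlier theorem that positions all members of a schooling model by a spatially uniform stimulus.

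Among alignment models, the closest result is that of Caponigro et al. [12], who prove controllability near the consensus manifold of the Cucker–Smale model. Carrillo et al. [13] steer swarms to flocks and mills. In both works the controls act on individually chosen agents. Symmetry as an obstruction to the controllability of consensus networks is studied in [14].

Our proofs use three classical ideas: contraction toward a leader's heading [15], quasi-static control [16], and net motion produced by closed loops, known as geometric phase [17]. The main new step is the rank computation in Theorem 4.3. It rests on the fact that "lies in the blind zone of" is a partial order on an aligned school.

## 3. Fish Schooling Model

We write $|\cdot|$ for the Euclidean norm, $\mathbb S^2$ for the unit sphere, and $\phi(w)=w/|w|$. For $x\in(\mathbb R^3)^N$, let $\|x\|=\max_i|x_i|$. For $h\in\mathbb R^N$ and $w\in\mathbb R^3$, let $h\otimes w=(h_1w,\dots,h_Nw)$. The vector of ones is $\mathbf 1$.

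### 3.1. Controlled Model

Fish $i$ has position $x_i(k)\in\mathbb R^3$ and heading $V_i(k)\in\mathbb S^2$. It *sees* fish $j\neq i$ if $\angle(V_i,x_j-x_i)\le\psi$. Let $\mathcal N_{r,i}$, $\mathcal N_{o,i}$, and $\mathcal N_{a,i}$ be the sets of fish that it sees at distances in $(0,r_r]$, $(r_r,r_o]$, and $(r_o,r_a]$. Following [1], its desired direction is

$$
D_i=\begin{cases}
-\sum_{j\in\mathcal N_{r,i}}\phi(x_j-x_i),&\text{if }\mathcal N_{r,i}\ne\emptyset,\\[2pt]
\sum_{j\in\mathcal N_{o,i}}V_j+\eta\sum_{j\in\mathcal N_{a,i}}\phi(x_j-x_i)+\xi u,&\text{otherwise.}
\end{cases}
$$

The stimulus $u(k)\in\mathbb S^2$ and the constants $\xi,\eta>0$ are the same for all fish.

Let $\tau$ be the time step, $v$ the speed, and $\theta$ the turning rate. Put $\ell=\tau v$ and $\vartheta=\min(\tau\theta,\pi)$. Let $\tilde V_i$ be $V_i$ rotated toward $D_i$ by the angle $\min(\angle(V_i,D_i),\vartheta)$. If this rotation is undefined, any rule depending only on $V_i$ and $D_i$ may be used. The dynamics are

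$$
x_i(k+1)=x_i(k)+\ell\bigl(V_i(k)+d_i'(k)\bigr),\qquad V_i(k+1)=\tilde V_i(k)+d_i(k)\in\mathbb S^2 .
$$

The disturbances have *level* $\nu$ if $|d_i(k)|,|d_i'(k)|\le\nu$ for all $i$ and $k$. They are otherwise arbitrary, so they can represent bounded random rotations or a weak steady flow.

As in [1], the stimulus may change only every $T$ steps. A *program* is a finite sequence $u(0),\dots,u(K-1)$ made of constant blocks of length $T$. Except in Proposition 4.5, we assume

$$
N\ge3,\qquad \pi/2<\psi<\pi .
$$

### 3.2. Formations

The *formation* $[x]$ is the class of $x$ in

$$
\mathcal S=(\mathbb R^3)^N/\{\mathbf 1\otimes q: q\in\mathbb R^3\}.
$$

This space has dimension $3N-3$ and carries the quotient norm. We work in the open set

$$
\Omega=\{[x]: r_r<|x_i-x_j|<r_o\text{ for all }i\ne j\}.
$$

On $\Omega$, repulsion and attraction are inactive. Keeping the school in $\Omega$ is part of the control task.

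A formation is *generic* if no two of the $N(N-1)/2$ segments between fish are parallel. Let $\Omega^\circ$ be the open set of generic formations in $\Omega$. For two different pairs $\{i,j\}$ and $\{l,m\}$, the linear map $x\mapsto(x_j-x_i,x_m-x_l)$ is onto $\mathbb R^6$. Hence $\Omega\setminus\Omega^\circ$ is a finite union of submanifolds of codimension two. In particular, if $U\subset\Omega$ is open and connected, then $U\cap\Omega^\circ$ is path connected and dense in $U$.

### 3.3. Steering Problem

A pair $(y,B)\in(\mathbb R^3)^N\times\mathbb S^2$ denotes the aligned school with positions $y$ and common heading $B$. A state $(x,V)$ is *$\delta$-close* to $(y,B)$ if $\|x-y\|\le\delta$ and $\|V-\mathbf 1\otimes B\|\le\delta$. Fix an open set $U\subset\Omega$ of permitted formations.

**Definition 3.1.** A program *takes $(y,B)$ to $(y',B')$ with tolerances $(\delta,\nu,\varepsilon)$* if every trajectory that starts $\delta$-close to $(y,B)$ and has disturbances of level $\nu$ keeps its formation in $U$ and ends $\varepsilon$-close to $(y',B')$.

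We write $(y,B)\to(y',B')$ if, for every $\varepsilon>0$, such a program exists with some $\delta,\nu>0$. We write $(y,B)\rightsquigarrow(y',B')$ if the same holds with $y'$ replaced by a translate $y'+\mathbf 1\otimes q$, where $q$ may depend on $\varepsilon$.

The model is invariant under translations, so $\rightsquigarrow$ depends only on formations and headings. It is transitive: choose the second program first, and use its $\delta$ as the $\varepsilon$ of the first. We write $\leftrightsquigarrow$ when it holds in both directions.

## 4. Reduced-Order Control

### 4.1. Reduction Analysis

For $[y]\in\Omega$ and $W\in\mathbb S^2$, define

$$
a_{ij}(y)=\phi(y_j-y_i),\qquad f_{ij}(y,W)=W\cdot a_{ij}(y)-\cos\psi .
$$

In the aligned school $(y,W)$, fish $i$ sees fish $j$ exactly when $f_{ij}\ge0$. We call the circle $C_{ij}=\{W: f_{ij}(y,W)=0\}$ a *wall*. A heading is *regular* for $y$ if it lies on no wall.

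Let $n_i$ be the number of fish seen by $i$. Put $P_{ij}=1/(n_i+\xi)$ if $i$ sees $j$, and $P_{ij}=0$ otherwise. We use the constants

$$
H=\frac{N-1+\xi}{\xi},\quad \lambda=1-\frac1{2H},\quad E_*=\min\Bigl(\frac1{2H},\ \sin\frac\vartheta2\Bigr),\quad \Gamma=2+5H\ell .
$$

The row sums of $P$ are at most $1-1/H$. Therefore the *lag vector*

$$
h(y,W)=(I-P)^{-1}\mathbf 1
$$

is well defined and has entries in $[1,H]$.

The entry $h_i$ measures the number of steps by which fish $i$ trails a slowly turning stimulus. When the stimulus follows a path $\gamma\colon[0,1]\to\mathbb S^2$, our reduced-order model is

$$
z'(s)=-\ell\,h\bigl(z(s),\gamma(s)\bigr)\otimes\gamma'(s)\quad\text{for almost every } s. \tag{1}
$$

Here $z$ gives the positions relative to a point that swims exactly along the stimulus. The individual headings, the turning rate, and the period $T$ have been eliminated.

Our paths are *polygons*. Their vertices occur at equally spaced values of $s$, and their edges are shortest geodesics traversed at constant speed. Consecutive vertices may coincide but may not be antipodal. A polygon is *transversal* for $y$ if its interior vertices are regular and each function $s\mapsto f_{ij}(y,\gamma(s))$ has a nonzero derivative at each of its zeros. Derivatives at $0$ and $1$ are one-sided.

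**Theorem 4.1.** *Let $[y^*]\in U$, and let $\gamma^*$ be transversal for $y^*$. There is $\rho>0$, independent of $\ell$, $\vartheta$, and $T$, with the following property. Suppose that $\|y-y^*\|\le\rho$, that each vertex of $\gamma$ is within $\rho$ of the corresponding vertex of $\gamma^*$, and that $\ell\operatorname{Lip}(\gamma)\le\rho$. Then (1) has a unique Lipschitz solution with $z(0)=y$. It depends continuously on $(y,\gamma)$, and*

$$
(y,\gamma(0))\rightsquigarrow(z(1),\gamma(1)).
$$

*Proof.* See Appendix A. ∎

**Remark 4.2.** Suppose that the interaction network is strongly connected, with normalized eigenvector centrality $\beta$. Multiplying row $i$ of $(I-P)h=\mathbf 1$ by $\beta_i(n_i+\xi)/n_i$ and summing gives

$$
\sum_i\frac{\beta_i\xi}{n_i}(h_i-1)=1 .
$$

Thus the input gain $\sum_i\beta_i\xi/n_i$ of the centrality-based model in [1] is the reciprocal of a weighted mean of the numbers $h_i-1$. That model keeps one average of the lags. We use their differences to control the formation.

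### 4.2. Controllability

If $h$ is constant along a closed path, then (1) produces no net deformation. A path that crosses a wall at one point and returns at another does produce one. The next theorem shows that these deformations are rich enough.

Let $[y]\in\Omega^\circ$. The vectors $a_{ij}$ are distinct and $\cos\psi\ne0$, so the walls are distinct circles. Hence all but finitely many points of each wall are *simple*, meaning that they lie on no other wall. At a simple point $W\in C_{ij}$, let $h^+$ be the lag vector on the side where $i$ sees $j$, and let $h^-$ be that on the other side. Let $t=W\times a_{ij}$, which is tangent to the wall.

**Theorem 4.3.** *For every $\xi>0$ and every $[y]\in\Omega^\circ$, the vectors $[(h^+-h^-)\otimes t]$, taken over all simple points of all walls, span $\mathcal S$.*

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 4.4.** *Let $N\ge3$, $\pi/2<\psi<\pi$, and $\xi>0$. Let $U\subset\Omega$ be open, and let $\mathcal K\subset U\cap\Omega^\circ$ be compact and connected. There is $\ell_0>0$, depending only on $N,\psi,\xi,\mathcal K$, and $U$, with the following property. Suppose that either*

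$$
\ell<\ell_0 \tag{A}
$$

*or*

$$
(T+1)\vartheta<\pi\quad\text{and}\quad \xi\cos\frac{(T-1)\vartheta}{2}>(N-1)\sin\vartheta . \tag{B}
$$

*Then $(y,B)\to(y',B')$ for all $y,y'$ with $[y],[y']\in\mathcal K$ and all $B,B'\in\mathbb S^2$.*

*If (B) holds and $U$ is connected, the conclusion holds for all $[y]\in U\cap\Omega^\circ$ and $[y']\in U$.*

*Proof.* See Appendix C. ∎

The theorem prescribes the absolute position of each labeled fish. Any two generic formations in the same component of $\Omega$ lie on a path in $\Omega^\circ$. This path can serve as $\mathcal K$, and $U$ can be any thin tube around it.

The blind zone cannot be dispensed with.

**Proposition 4.5.** *Let $\psi=\pi$. If an undisturbed school starts aligned with formation in $\Omega$, then its formation is constant under every stimulus.*

*Proof.* If all headings equal $V$, then $D_i=(N-1)V+\xi u$ for every $i$. All fish therefore make the same step and the same turn. The claim follows by induction. ∎

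### 4.3. Tracking Performance

Each program in Theorem 4.4 is open loop and of finite length. Feedback extends the guarantee to infinite time.

**Theorem 4.6.** *In the setting of Theorem 4.4, assume (A) or (B). Fix $B\in\mathbb S^2$, $R>0$, and $0<\varepsilon\le E_*/2$. There are $\nu>0$, an integer $\bar K$, and a feedback law using finitely many programs with the following property.*

*Let $\bar y^0,\bar y^1,\ldots\in(\mathbb R^3)^N$ be waypoints such that $\|\bar y^{m+1}-\bar y^m\|\le R$ and the closed ball of radius $\Gamma\varepsilon$ about each $[\bar y^m]$ lies in $\mathcal K$. Suppose that the school starts $\varepsilon$-close to $(\bar y^0,B)$ and that the disturbances have level $\nu$. Then the formation stays in $U$ for all time. Moreover, there are times $0=k_0<k_1<\cdots$, with $k_{m+1}-k_m\le\bar K$, such that the state at time $k_m$ is $\varepsilon$-close to $(\bar y^m,B)$.*

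*The law observes only positions, and uses each observation with a delay of $T$ steps.*

*Proof.* See Appendix D. ∎

For example, take $\mathcal K$ to be a small closed ball about a generic formation, and let $U$ be a slightly larger open ball. The school is then held near that formation at every time step while its mass center visits prescribed points.

## 5. Discussion

The simulations in [1] use $\tau=0.1$, $\theta=0.69$, $\xi=10$, and $\psi=3\pi/4$. For these values, condition (B) holds for the following school sizes, whatever the speed.

| Update period $T$ | School size |
|---|---|
| 1 | $N\le146$ |
| 20 | $N\le115$ |
| 30 | $N\le79$ |

The periods $20$ and $30$ are among those used in [1]. Condition (A) covers every $N$, $\xi$, $\theta$, and $T$, but our threshold $\ell_0$ is not explicit. When all other parameters are fixed, both conditions hold for sufficiently small $\tau$.

The results have three further limitations. First, we do not bound the duration or the number of the programs, so we make no claim of real-time efficiency. Second, the admissible disturbance level is positive but not explicit, and we do not claim that it includes the noise simulated in [1]. Third, the school must start nearly aligned and inside $\Omega$. We do not treat disordered schools or schools wider than $r_o$.

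## 6. Conclusion

We showed that a common stimulus can position every individual of a compact, nearly aligned school in a generic formation, under condition (A) or (B). The blind zone makes the lag vector depend on the heading, and this dependence generates every deformation of the school. Feedback then gives waypoint tracking for all time under small disturbances. It remains open how the steering time grows with $N$, and whether controllability persists while attraction is active.

## Appendix A. Proof of Theorem 4.1

Let $e_i(k)=V_i(k)-u(k)$, $E(k)=\|e(k)\|$, and $\Delta u(k)=u(k+1)-u(k)$. Let $P(k)$ be the matrix $P$ formed from who actually sees whom at time $k$. We begin with a one-step estimate that holds for every network.

**Lemma A.1.** *If $[x(k)]\in\Omega$, $E(k)\le E_*$, and the disturbances have level $\nu$, then*

$$
\|e(k+1)-P(k)e(k)+\mathbf 1\otimes\Delta u(k)\|\le E(k)^2+\nu, \tag{2}
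$$

$$
E(k+1)\le\lambda E(k)+|\Delta u(k)|+\nu . \tag{3}
$$

*Proof.* Omit $k$ and put $w=(Pe)_i$. Then $D_i/(n_i+\xi)=u+w$ is a convex combination of unit vectors, so $|u+w|\le1$. Since $u\cdot e_j=-|e_j|^2/2$, we also have $|u+w|^2\ge1-E^2>0$. Hence

$$
|\phi(D_i)-u-w|=1-|u+w|\le E^2 .
$$

It follows that $|\phi(D_i)-u|\le(1-1/H)E+E^2\le\lambda E$. Thus $|\phi(D_i)-V_i|\le2E\le2\sin(\vartheta/2)$, so $\tilde V_i=\phi(D_i)$. Both estimates follow. ∎

If the lemma applies for $a\le k<b$, summing (3) gives

$$
\sum_{k=a}^{b-1}E(k)\le2H\Bigl(E(a)+(b-a)\nu+\sum_{k=a}^{b-1}|\Delta u(k)|\Bigr). \tag{4}
$$

We call a constant program a *straight run*.

**Lemma A.2.** *Let $\delta\le E_*/2$, and suppose that the closed ball of radius $\Gamma\delta$ about $[y]$ lies in $\Omega$. Start $\delta$-close to $(y,B)$ and apply $u=B$ for $K$ steps, with $K\nu\le\delta$. Then, for $0\le k\le K$, we have $\|V(k)-\mathbf 1\otimes B\|\le\lambda^k\delta+k\nu$, and the state is $\Gamma\delta$-close to $(y+k\ell\,\mathbf 1\otimes B,B)$.*

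*Proof.* We use induction on $k$. Inequality (3) gives the heading bound, which is at most $2\delta\le E_*$. By (4), the position error is at most $\delta+\ell(4H\delta+\delta)\le\Gamma\delta$. Hence Lemma A.1 applies at the next step. ∎

We now prove Theorem 4.1.

*Step 1: crossings of walls.* For each pair $(i,j)$, the function $f_{ij}(y^*,\gamma^*(s))$ has finitely many zeros. Surround them by disjoint, relatively open intervals whose closures avoid the interior vertices. Choose the intervals and $c>0$ so that the derivative has constant sign and modulus at least $2c$ on each interval, and the function has modulus at least $2c$ outside the intervals.

Call a curve $z$ *slow* if $\|z(0)-y^*\|\le\rho$ and $\operatorname{Lip}(z)\le2H\rho$. For small $\rho$, the following holds for every slow $z$ and every $\gamma$ with vertices within $\rho$ of those of $\gamma^*$.

> (∗) On each chosen interval, the derivative of $f_{ij}(z(s),\gamma(s))$ has the same sign as before and modulus at least $c$ almost everywhere. Outside the intervals, the function has modulus at least $c$.

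Indeed, each edge depends continuously in $C^1$ on its vertices, and the motion of $z$ contributes $O(\rho)$ to the derivative. We also take $\rho$ so small that the closed ball of radius $(2+2H)\rho$ about $[y^*]$ lies in $U$. These choices do not involve $\ell$, $\vartheta$, or $T$.

*Step 2: solutions of (1).* Every solution starting at $y$ is slow, because $h_i\le H$. By (∗), along a slow curve each $f_{ij}$ has at most one zero in each of its intervals. Its sign immediately to the right of any $s_0<1$ is determined by $s_0$ and $z(s_0)$. Thus a solution must equal

$$
z(s_0)-\ell h\otimes(\gamma(s)-\gamma(s_0))
$$

until the next zero, with a determined constant vector $h$. Conversely, this formula constructs a solution in finitely many stages. This proves existence and uniqueness.

Suppose that the data converge to $(y,\gamma)$. Any uniform limit of the corresponding solutions is slow, so it meets the walls only finitely often. On compact intervals avoiding these times, the networks eventually agree with that of the limit. The limit therefore solves (1). The Arzelà–Ascoli theorem and uniqueness give continuous dependence.

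*Step 3: the original model.* Let $L=\operatorname{Lip}(\gamma)$. For a large integer $m$, put $K=mT$ and

$$
u(k)=\gamma(\lfloor k/T\rfloor/m),\qquad 0\le k\le K .
$$

The first $K$ values form a program. For each $m$, take any trajectory that starts $m^{-2}$-close to $(y,\gamma(0))$ and has disturbances of level $m^{-2}$. Define

$$
z^m(k)=x(k)-\ell\sum_{k'<k}\mathbf 1\otimes u(k').
$$

As long as the formation remains in $\Omega$, inequalities (3) and (4) give

$$
E(k)\le2H\Bigl(\frac Lm+\frac1{m^2}\Bigr),\qquad \|z^m(b)-z^m(a)\|\le2H\ell L\,\frac{b-a}K+O(1/m). \tag{5}
$$

The implied constant is independent of $a$, $b$, and the trajectory. Since $\ell L\le\rho$, induction shows that, for large $m$, the formation stays within $(2+2H)\rho$ of $[y^*]$. It therefore stays in $U$, and (5) holds up to time $K$.

Interpolate $z^m$ linearly as a function of $s=k/K$. By (5), every subsequence has a further subsequence converging uniformly to a slow curve $\tilde z$ with $\tilde z(0)=y$.

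Let $J$ be a compact interval on which no $f_{ij}(\tilde z,\gamma)$ vanishes. For large $m$ in this subsequence and $k/K\in J$, the matrix $P(k)$ equals the constant matrix $P$ of $(\tilde z,\gamma)$ on $J$. Summing (2) between $a$ and $b$, where $a/K,b/K\in J$, gives

$$
(I-P)\sum_{k=a}^{b-1}e(k)=-\mathbf 1\otimes\bigl(u(b)-u(a)\bigr)+O(1/m).
$$

Consequently,

$$
z^m(b)-z^m(a)=-\ell h\otimes\bigl(u(b)-u(a)\bigr)+O(1/m).
$$

Thus $\tilde z$ solves (1), and $\tilde z=z$.

We conclude that $z^m(K)\to z(1)$ and $E(K)\to0$. Because the trajectories were arbitrary, the convergence is uniform over them. This proves the theorem, with translation $q=\ell\sum_{k<K}u(k)$. ∎

## Appendix B. Proof of Theorem 4.3

For a given heading $W$, write $i\succ j$ if $j\ne i$ and $i$ does not see $j$. This means that $y_j-y_i$ lies in the open cone with axis $-W$ and half-angle $\pi-\psi<\pi/2$. The cone is closed under addition and does not contain $0$. Hence $\succ$ is a strict partial order.

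Put $M=\operatorname{diag}(n_m+\xi)(I-P)$. This matrix is invertible and satisfies

$$
M\mathbf 1=\xi\mathbf 1,\qquad (Mh)_m=n_m+\xi . \tag{6}
$$

We first show that a fish lags less than those in its blind zone.

**Lemma B.1.** *If $i\succ j$, then $h_j>h_i$.*

*Proof.* It suffices to treat a fish $j$ that minimizes $h_j$ subject to $i\succ j$. Let $S_m$ consist of $m$ and the fish that it sees. The second identity in (6) reads

$$
\xi(h_m-1)+\sum_{l\in S_m}(h_m-h_l-1)=-1 .
$$

Transitivity gives $S_i\subset S_j$. Subtracting the equations for $j$ and $i$ yields

$$
(\xi+|S_i|)(h_j-h_i)=\sum_{l\in S_j\setminus S_i}(1+h_l-h_j).
$$

Each $l$ in the sum satisfies $i\succ l$, so each term is at least $1$. The sum contains $l=j$ and is therefore positive. ∎

**Lemma B.2.** *At a simple point $W\in C_{ij}$, the vector $h^+-h^-$ is a positive multiple of the $i$th column of $M^{-1}$, where $M$ is evaluated at $W$.*

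*Proof.* The network at $W$ is the one on the side where $i$ sees $j$. It differs from the network on the other side only by the edge $(i,j)$. If $\chi_i$ is the $i$th standard basis vector, (6) gives

$$
M(h^+-h^-)=(1+h_j^--h_i^-)\chi_i .
$$

The coefficient is positive by Lemma B.1. ∎

The linear functionals on $\mathcal S$ are the maps $[x]\mapsto\sum_mp_m\cdot x_m$ with $\sum_mp_m=0$. For such $p$, the adjoint equation becomes triangular.

**Lemma B.3.** *Let $\sum_mp_m=0$, and let $g\in(\mathbb R^3)^N$ solve $M^\top g=p$. If $p_m=0$ for every $m\succ i$, then $g_i=p_i/(n_i+\xi+1)$.*

*Proof.* Summing the equations and using $M\mathbf 1=\xi\mathbf 1$ gives $\sum_mg_m=0$. The $m$th equation is

$$
(n_m+\xi)g_m-\sum_{l\text{ sees }m}g_l=p_m .
$$

It can therefore be rewritten as

$$
(n_m+\xi+1)g_m+\sum_{l\succ m}g_l=p_m .
$$

The set $\{m:m\succ i\}$ contains every element above any of its members. Induction downward from its maximal elements shows that $g$ vanishes on this set. The equation for $i$ gives the claim. ∎

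We now prove the theorem. Suppose that a nonzero functional $p$ annihilates all the vectors in the statement. By Lemma B.2,

$$
g_i\cdot(W\times a_{ij})=0\quad\text{at every simple }W\in C_{ij}, \tag{7}
$$

where $M^\top g=p$ with $M$ evaluated at $W$.

Let $Q=\{m:p_m\ne0\}$. This set has at least two elements. We claim that there is $i\in Q$ for which two different indices $j\ne i$ have the following property: some unit vector $w\perp a_{ij}$ satisfies

$$
w\cdot(y_i-y_m)\ge0\quad\text{for all }m\in Q .
$$

If $|Q|=2$, take any $i\in Q$ and any two other indices, which exist because $N\ge3$. For each such $j$, let $w$ be normal to a plane containing $y_j$ and both points indexed by $Q$.

If $|Q|\ge3$, the convex hull of the points indexed by $Q$ is a polygon or a polyhedron, since no three of them are collinear. Take a vertex $y_i$ and two edges $[y_i,y_j]$ at it. For each edge, let $w$ be the outward normal of a supporting plane containing that edge. This proves the claim.

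Fix one of the two indices $j$ and put

$$
W=\cos\psi\,a_{ij}+\sin\psi\,w\in C_{ij}.
$$

For $m\in Q\setminus\{i\}$, we have $w\cdot a_{mi}\ge0$, and genericity gives $a_{ij}\cdot a_{mi}<1$. Since $\cos\psi<0$,

$$
W\cdot a_{mi}\ge\cos\psi\,(a_{ij}\cdot a_{mi})>\cos\psi .
$$

Hence every other member of $Q$ sees $i$, for all headings on an arc of $C_{ij}$ around $W$.

At the simple points $W'$ of this arc, Lemma B.3 and (7) give $p_i\cdot(W'\times a_{ij})=0$. The vectors $W'\times a_{ij}$ span the plane orthogonal to $a_{ij}$, so $p_i$ is parallel to $a_{ij}$. This holds for two indices $j$, whose vectors $a_{ij}$ are not parallel. Therefore $p_i=0$, contradicting $i\in Q$. ∎

## Appendix C. Proof of Theorem 4.4

We first control the formation and the heading locally, under each of the two conditions. We then pass to all of $\mathcal K$ and control the translation.

### C.1. Short Step Length

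**Proposition C.1.** *Let $[y^*]\in U\cap\Omega^\circ$ and $B^*\in\mathbb S^2$. There are a neighborhood of $([y^*],B^*)$ and a number $\ell^*>0$, both independent of $\vartheta$ and $T$, such that any two points of the neighborhood are related by $\leftrightsquigarrow$ whenever $\ell<\ell^*$.*

*Proof.* Walls, regularity, and transversality refer to $y^*$. Choose a regular heading $B$ such that the geodesic from $B^*$ to $B$ is transversal. A sufficiently short geodesic that is tangent to no wall through $B^*$ will do.

Any two regular headings can be joined by a transversal polygon. Indeed, only finitely many great circles through either heading are tangent to a wall. It suffices to choose a regular intermediate vertex that lies on none of these circles and is antipodal to neither heading.

*Step 1: a family of loops.* By Theorem 4.3, there are simple points $W_r$, $1\le r\le3N-3$, whose vectors $[(h_r^+-h_r^-)\otimes t_r]$ form a basis of $\mathcal S$. Parametrize the wall near $W_r$ by a smooth curve $W_r(\cdot)$ with $W_r(0)=W_r$ and initial velocity $t_r$.

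Take a short geodesic that crosses this wall orthogonally at $W_r$ and meets the walls nowhere else. Let it run from $A_r$ on the blind side to $A_r'(0)$ on the other side. For small $\alpha_r$, let $A_r'(\alpha_r)$ be the endpoint of the geodesic of the same length from $A_r$ through $W_r(\alpha_r)$.

Consider the loop that follows a fixed transversal polygon from $B$ to $A_r$, then the triangle

$$
A_r,\quad A_r'(0),\quad A_r'(\alpha_r),\quad A_r,
$$

and then the fixed polygon backward. Let $\gamma_\alpha$ be the concatenation of these $3N-3$ loops. The polygon $\gamma_0$ is transversal.

Define

$$
F(\alpha)=-\Bigl[\int_0^1h(y^*,\gamma_\alpha(s))\otimes\gamma_\alpha'(s)\,ds\Bigr].
$$

The retraced parts cancel. The $r$th triangle enters the side with lag $h_r^+$ at $W_r(0)$ and leaves it at $W_r(\alpha_r)$. Therefore

$$
F(\alpha)=-\sum_r\bigl[(h_r^+-h_r^-)\otimes(W_r(\alpha_r)-W_r(0))\bigr].
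$$

Thus $F(0)=0$ and $DF(0)$ is invertible. Choose $\sigma>0$ so that $F$ has a continuous local inverse on the closed ball $\mathcal B\subset\mathcal S$ of radius $\sigma$ about $0$. Shrink $\sigma$ so that the corresponding polygons meet the vertex condition of Theorem 4.1 with $\gamma^*=\gamma_0$.

*Step 2: reaching nearby formations.* For $y$ near $y^*$ and small $\ell$, let $\Phi(y,\alpha)$ be the endpoint of the solution of (1) along $\gamma_\alpha$ that starts at $y$.

This solution stays within $\|y-y^*\|+O(\ell)$ of $y^*$. Its lag vector can therefore differ from $h(y^*,\gamma_\alpha(s))$ only where some $|f_{ij}(y^*,\gamma_\alpha(s))|$ is $O(\|y-y^*\|+\ell)$. By (∗), applied to the constant curve $y^*$, these values of $s$ have measure $O(\|y-y^*\|+\ell)$. Hence, uniformly for $\alpha\in F^{-1}(\mathcal B)$,

$$
\ell^{-1}[\Phi(y,\alpha)-y]=F(\alpha)+O(\|y-y^*\|+\ell).
$$

Choose an open ball $\mathcal V$ about $[y^*]$ and $\ell^*>0$ so that the error is at most $\sigma/2$ for $[y]\in\mathcal V$ and $\ell<\ell^*$. Here each formation is represented by a translate nearest to $y^*$.

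Let $b_0\in\mathcal S$ have norm at most $\sigma/2$. The continuous map

$$
b\longmapsto b_0+b-\ell^{-1}[\Phi(y,F^{-1}(b))-y]
$$

sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives $\alpha$ with $[\Phi(y,\alpha)]=[y]+\ell b_0$. By Theorem 4.1,

$$
([y],B)\rightsquigarrow([y]+\ell b_0,B).
$$

Dividing a segment in $\mathcal V$ into pieces of length at most $\ell\sigma/2$ shows that any two points of $\mathcal V\times\{B\}$ are related by $\leftrightsquigarrow$.

*Step 3: nearby headings.* Apply Theorem 4.1 to the geodesic from $B^*$ to $B$ and to its reverse. A solution of (1), read backward, solves (1) along the reversed path. After decreasing $\ell^*$, every $([y],W)$ in a fixed neighborhood of $([y^*],B^*)$ is therefore related by $\leftrightsquigarrow$ to a point of $\mathcal V\times\{B\}$.

None of these choices involves $\vartheta$ or $T$. ∎

### C.2. Strong Stimulus

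Under (B), the turning limit lets us turn the school without deforming it.

**Lemma C.2.** *If (B) holds, then $(y,B)\rightsquigarrow(y,B')$ for all $[y]\in U$ and $B,B'\in\mathbb S^2$.*

*Proof.* Start with the undisturbed aligned school $(y,B)$. For one block, apply a stimulus at angle $\zeta_0=(\pi+(T+1)\vartheta)/2$ from $B$. Put $\zeta_k=\zeta_0-k\vartheta$. For $0\le k<T$, we have

$$
0<\zeta_k<\pi,\qquad |\zeta_k-\vartheta-\pi/2|\le(T-1)\vartheta/2 .
$$

Suppose that at step $k$ all headings equal $V$, at angle $\zeta_k$ from $u$. Then $D_i=n_iV+\xi u$, and

$$
\begin{aligned}
|D_i|\sin\bigl(\angle(V,D_i)-\vartheta\bigr)&=\xi\sin(\zeta_k-\vartheta)-n_i\sin\vartheta\\
&\ge\xi\cos\frac{(T-1)\vartheta}2-(N-1)\sin\vartheta>0 .
\end{aligned}
$$

Every fish therefore turns toward $u$ by exactly $\vartheta$, whatever its neighbors are. By induction, the block preserves the formation and turns the heading by $T\vartheta$, in any direction we choose.

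For each of the finitely many possible neighbor sets, the heading update is continuous near this trajectory. On the trajectory, its value is the same for all neighbor sets. Small initial errors and disturbances thus cause small errors throughout the block, even if a wall is met.

Since $0<T\vartheta<\pi$, two blocks reach every heading in a cap of fixed positive radius about $B$. Finitely many blocks therefore reach $B'$. ∎

**Proposition C.3.** *Assume (B), and let $\ell>0$ be arbitrary. Each $[y^*]\in U\cap\Omega^\circ$ has a neighborhood $\mathcal V$ such that any two points of $\mathcal V\times\mathbb S^2$ are related by $\leftrightsquigarrow$.*

*Proof.* By Theorem 4.3, the vectors $[h(y^*,W)\otimes w]$ with $W$ regular and $w\in\mathbb R^3$ span $\mathcal S$. The lag vector is constant near each regular $W$, and the tangent planes at nearby points span $\mathbb R^3$. We can therefore choose regular headings $W_r$ and vectors $t_r\perp W_r$ such that the vectors $[h(y^*,W_r)\otimes t_r]$ form a basis.

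Let $W_r(\cdot)$ be the geodesic from $W_r$ with initial velocity $t_r$. Apply Theorem 4.1 with $\gamma^*$ equal to the constant path at $W_r$. Its condition $\ell\operatorname{Lip}(\gamma)\le\rho$ holds for sufficiently short arcs, and along such arcs the lag vector is constant. For $y$ near $y^*$ and small $\alpha_r$, we obtain

$$
(y,W_r)\leftrightsquigarrow\bigl(y-\ell h(y^*,W_r)\otimes(W_r(\alpha_r)-W_r),\ W_r(\alpha_r)\bigr).
$$

Join these moves by the turns of Lemma C.2. For small $\alpha$ and arbitrary headings, $[y^*]$ is then related by $\leftrightsquigarrow$ to

$$
[y^*]-\ell\sum_r\bigl[h(y^*,W_r)\otimes(W_r(\alpha_r)-W_r)\bigr].
$$

By the inverse function theorem, these formations cover a neighborhood of $[y^*]$. ∎

### C.3. Completion of the Proof

Cover the compact set $\mathcal K\times\mathbb S^2$ by finitely many open neighborhoods from Proposition C.1. Let $\ell_0$ be the least of their thresholds $\ell^*$. Under (B), use Proposition C.3 instead. In either case, the classes of $\leftrightsquigarrow$ are relatively open in the connected set $\mathcal K\times\mathbb S^2$, so there is only one class.

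It remains to control the translation.

**Lemma C.4.** *Assume (A) or (B). Let $[y],[y']\in\mathcal K$, $B,B'\in\mathbb S^2$, and $\varepsilon>0$. There is $\delta>0$ such that, for every $q\in\mathbb R^3$, some program takes $(y,B)$ to $(y'+\mathbf 1\otimes q,B')$ with tolerances $(\delta,\nu,\varepsilon)$. The level $\nu>0$ may depend on $q$.*

*Proof.* Let $W_1,W_2,W_3$ be the standard basis of $\mathbb R^3$. Put $w=(\sqrt2,\sqrt3,\sqrt5)/\sqrt{10}$ and $W_4=-w$. The numbers $1,w_1,w_2,w_3$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every tail of the sequence $(mw)_{m\ge0}$ is dense modulo $\mathbb Z^3$. Since $w$ has positive entries, the sums $\sum_{r=1}^4m_rW_r$ with nonnegative integer coefficients are dense in $\mathbb R^3$.

We have shown that

$$
(y,B)\rightsquigarrow(y,W_1)\rightsquigarrow\cdots\rightsquigarrow(y,W_4)\rightsquigarrow(y',B').
$$

Choose these five programs in reverse order, giving the last one accuracy $\varepsilon/2$. If the program leaving $(y,W_r)$ has initial tolerance $\delta_r$, give the preceding program an accuracy

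$$
\varepsilon_r\le\min(E_*/2,\ \delta_r/\Gamma).
$$

Take $\varepsilon_r$ so small that the closed ball of radius $\Gamma\varepsilon_r$ about $[y]$ lies in $U$. Let $\delta$ be the initial tolerance of the first program, and let $q_0$ be the sum of the five translations. None of these choices depends on $q$.

Now choose nonnegative integers $m_r$ with

$$
\Bigl|q_0+\ell T\sum_{r=1}^4m_rW_r-q\Bigr|\le\varepsilon/2 .
$$

After the program arriving at heading $W_r$, insert a straight run of $m_r$ blocks with $u=W_r$. Choose $\nu$ admissible for the five programs and with $m_rT\nu\le\varepsilon_r$ for each $r$. By Lemma A.2, each run keeps the formation in $U$. It ends within the initial tolerance of the next program, up to the translation $\ell Tm_rW_r$. The concatenated program has the required property. ∎

Taking $q=0$ proves the first assertion of Theorem 4.4.

For the last assertion, approximate $y'$ within $\varepsilon/2$ by a configuration whose formation lies in $U\cap\Omega^\circ$. Join $[y]$ to this formation by a path in $U\cap\Omega^\circ$. Then apply the first assertion with accuracy $\varepsilon/2$, using the path as $\mathcal K$. ∎

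## Appendix D. Proof of Theorem 4.6

Choose finitely many configurations $Z^j$ whose formations form an $\varepsilon/3$-net of $\mathcal K$. For each $[y]\in\mathcal K$, apply Lemma C.4 from $(y,B)$ to each $(Z^j,B)$ with accuracy $\varepsilon/3$. Let $\delta(y)$ be the least of the resulting initial tolerances.

By compactness, finitely many open balls with centers $[Y^s]$ and radii $\delta(Y^s)/2$ cover $\mathcal K$. Put $\bar\delta=\min_s\delta(Y^s)$. Choose a positive multiple $K_1$ of $T$, and then $\nu>0$, such that

$$
(K_1+T)\nu\le\varepsilon,\qquad (1+\ell T)\bigl(\lambda^{K_1}\varepsilon+(K_1+T+1)\nu\bigr)\le\bar\delta/2 . \tag{8}
$$

Suppose that the state at time $k_m$ is $\varepsilon$-close to $(\bar y^m,B)$. The controller first applies $u=B$ for $K_1+T$ steps. By Lemma A.2, the formation stays within $\Gamma\varepsilon$ of $[\bar y^m]$, and hence in $\mathcal K$.

One block before the end of this run, the controller observes the positions and forms the prediction

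$$
\hat x=x(k_m+K_1)+\ell T\,\mathbf 1\otimes B .
$$

By the heading bound in Lemma A.2 and by (8), the state at the end of the run is $\bar\delta/2$-close to $(\hat x,B)$.

Since $[\hat x]$ and $[\bar y^{m+1}]$ lie in $\mathcal K$, the controller can choose indices $s,j$ and vectors $q,q'$ with

$$
\|\hat x-Y^s-\mathbf 1\otimes q\|\le\delta(Y^s)/2,\qquad \|\bar y^{m+1}-Z^j-\mathbf 1\otimes q'\|\le\varepsilon/3 .
$$

We also have $\|\bar y^{m+1}-\hat x\|\le R+\Gamma\varepsilon+\ell(K_1+T)$. Thus $q'-q$ lies in a ball that does not depend on $m$ or on the waypoints. Fix a finite $\varepsilon/3$-net of this ball in advance, and let $q''$ be a point of the net nearest to $q'-q$.

The controller now runs the program of Lemma C.4 from $(Y^s,B)$ to $(Z^j+\mathbf 1\otimes q'',B)$. Only finitely many triples $(s,j,q'')$ occur. We may therefore decrease $\nu$ so that it is admissible for all of their programs, and the lengths of these programs are bounded.

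By translation invariance, the formation stays in $U$ and the final state is $\varepsilon/3$-close to $(Z^j+\mathbf 1\otimes(q+q''),B)$. It is therefore $\varepsilon$-close to $(\bar y^{m+1},B)$. Let $k_{m+1}$ be the final time. Induction on $m$ completes the proof. ∎
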